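# Longitudinal difference-in-differences for survival outcomes under unmeasured frailty: identification and sharp rate exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

An unmeasured confounder that multiplies the hazard of an event can make parallel trends fail on every scale at once. We show that a longitudinal difference-in-differences design nevertheless identifies the intervention-specific survival probability. We assume proportional hazards given a frailty, and leave the frailty distribution, the baseline hazard and selection on the frailty unspecified. Covariates may respond to past treatment, but the frailty may not drive their evolution. Each treatment decision must be recorded regardless of events in the preceding period, and may not respond to those events.

For finitely valued covariates, we determine how fast a uniformly valid confidence interval can shrink at a fixed distribution. If the baseline hazard accumulated up to the horizon is at most $\rho$ times that of the period before each decision, the optimal length is $n^{-\arcsin(1/\rho)/\pi+o(1)}$. The lower bound holds whenever this restriction is slack and the first units to discontinue have baseline events. If instead individual cumulative hazards are bounded, length $n^{-1/2+o(1)}$ is attainable, while $n^{-1/2}$ in general is not. With neither restriction, valid intervals in general do not shrink. For arbitrary covariates, under the first restriction and uniform positivity, learners with polynomial error rates yield an estimator with a polynomial rate.

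## 1 Introduction

Difference-in-differences (DID) uses outcomes recorded before a change in treatment to correct for confounders that were never measured. Renson et al. (2023) showed that a sequential parallel trends assumption identifies the intervention-specific mean, even when treatment affects later covariates. Illenberger, Díaz and Renson (2024) derived efficient machine learning estimators of this parameter, and Dukes et al. (2026) study heterogeneous effects in a related setting. Illenberger et al. close with two reservations. They expect that parallel trends requires a structural model that is partially linear in the unmeasured confounder. They also doubt that a linear scale suits survival times.

Both reservations apply to the standard model for unmeasured risk, in which a frailty multiplies the hazard (Vaupel et al., 1979). Frail individuals have their events first, so the composition of each treatment group changes during follow-up. DID methods for survival outcomes typically impose a constant relation between group-level hazards, or between transformed survival probabilities (Wu and Wen, 2022; Wooldridge, 2023; Deaner and Ku, 2024). Under frailty, hazards and survival curves can both cross, and then no monotone transformation makes them parallel.

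Classical identification results for frailty models do not fill this gap. They require a frailty independent of the regressors (Elbers and Ridder, 1982; Brinch, 2007), several spells per individual (Honoré, 1993), or a proportional hazards model for treatment as well (Abbring and van den Berg, 2003). Latent variable panel methods use repeated outcomes as separate measurements of the confounder (Ishimaru, 2026), and a single event time does not supply these.

Our approach plots the survival of everyone at risk against the survival of those who will remain on the regime, over the period before each treatment decision. The unknown baseline hazard cancels from this plot, much as the unknown outcome scale cancels in Athey and Imbens (2006). The resulting curve is analytic, so it determines its own continuation past the decision. Composing the continued curves gives a nonlinear g-formula.

Identification by analytic continuation is familiar in duration analysis, and the main question is whether it has statistical content here. Brown and Grabovsky (2024) proved that a completely monotone function known to relative precision $\epsilon$ on $[0,1]$ is determined at $x>1$ to worst-case precision of order $\epsilon^{(2/\pi)\arcsin(1/x)}$. Polyanskiy and Wu (2019) derive statistical rates from such moduli for linear functionals. In those problems the argument of the function is known. In ours it is an unidentified cumulative hazard, and the problem is nonlinear. Our main analytic result, Lemma 1, shows that at any fixed distribution this costs nothing in the exponent. We then use the lack of identification of the hazard to prove a matching lower bound at each nondegenerate distribution in the interior of the model. To our knowledge, these are the first identification and optimal rate results for survival DID with unrestricted selection on a frailty.

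Section 2 gives the model, the estimators and the results. Section 3 works through an example, and Section 4 discusses limitations. The longer proofs are in the appendices.

## 2 Methods

### 2.1 Data

We follow $n$ independent and identically distributed units over periods $k=0,\dots,\tau$, where $\tau\ge1$ is fixed and period $k$ is the interval $(k,k+1]$. Each period has covariates $W_k$ and a treatment $A_k$. Overbars denote histories. Each unit has at most one event, at time $T\in(0,\infty]$.

Fix a regime $\bar a^*$. The design is one of staggered discontinuation, so $A_0=a_0^*$ for all units. Let $D$ be the first $k$ with $A_k\neq a_k^*$, with $D=\tau+1$ if there is none. Define the risk sets
$$R_k=\{T>k-1,\ D\ge k\},$$
so that $R_1$ contains everyone. Within $R_k$, we call units with $D>k$ *stayers* and units with $D=k$ *leavers*. We call $[k-1,k]$ the $k$th *window*.

We observe $I(T>s)$ for $s\le D$. For $k=1,\dots,\tau$, we observe $\overline W_k$ and $I(D>k)$ on $R_k$. Thus the covariates and treatment of period $k$ are recorded even if the event occurs in the $k$th window. This is the case when the event is not fatal, when these variables describe the unit's jurisdiction, or when they are fixed one period ahead.

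### 2.2 Target causal effects

Let $T^*$ and $\overline W^*=(W_0^*,\dots,W_\tau^*)$ be the event time and covariate path under $\bar a^*$. The target is
$$\mu=P(T^*>\tau+1).$$
This is the intervention-specific mean of $Y_\tau$, where $Y_t=I(T>t+1)$. Conditioning on $R_k$ conditions on $\overline Y_{k-2}$ but not on $Y_{k-1}$. This is the same lag as in the parallel trends assumption of Illenberger et al.

### 2.3 Identification

**Assumption 1 (Consistency and no anticipation).** $I(T>s)=I(T^*>s)$ for $s\le D$, and $\overline W_k=\overline W_k^*$ on $R_k$.

**Assumption 2 (Covariate dynamics).** For $1\le k<\tau$, given $\overline W_k^*$, the vector $(W_{k+1}^*,\dots,W_\tau^*)$ is independent of $\big(\min(D,k+1),\{I(T^*>s):s\le k+1\}\big)$.

**Assumption 3 (Proportional hazards given a frailty).** For $1\le k\le\tau$, there are distributions $G_k(\cdot\mid\bar w_k)$ and $G_k^\dagger(\cdot\mid\bar w_k)$ on $[0,\infty)$, and a finite function $\Lambda_k$, such that for $k-1\le s\le\tau+1$,
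$$P(T^*>s\mid R_k,D>k,\overline W^*=\bar w)=\int e^{-u\Lambda_k(s,\bar w)}\,G_k(du\mid\bar w_k),$$
$$P(T^*>s\mid R_k,D=k,\overline W^*=\bar w)=\int e^{-u\Lambda_k(s,\bar w)}\,G_k^\dagger(du\mid\bar w_k).$$
The function $\Lambda_k$ is continuous and nondecreasing in $s$, and vanishes at $s=k-1$. For $j\ge k$ and $s\le j+1$, it depends on $\bar w$ only through $\bar w_j$.

The following quantities are observable. We usually suppress their argument $\bar w_k$.
$$
\begin{aligned}
g_k&=P(D>k\mid R_k,\overline W_k=\bar w_k),\\
S_k(s)&=P(T>s\mid R_k,D>k,\overline W_k=\bar w_k),&&k-1\le s\le k+1,\\
F_k(s)&=P(T>s\mid R_k,\overline W_k=\bar w_k),&&k-1\le s\le k.
\end{aligned}
$$

**Assumption 4 (Positivity).** For $1\le k\le\tau$, almost surely $g_k>0$ and $S_k(k+1)<S_k(k)<1$.

Assumption 3 places no relation between the frailties of stayers and leavers. Their supports may even be disjoint. Outcomes after discontinuation, and hence treatment effects, are unrestricted.

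Assumptions 1–3 hold in the following structural model. Let $U\ge0$ and $W_0$ have any joint distribution. With independent errors $e_k,e_k'$ and arbitrary functions $f_k,f_k'$, let
$$W_k=f_k(\overline W_{k-1},\overline A_{k-1},e_k),\qquad A_k=f_k'(U,\overline W_k,\overline A_{k-1},\overline Y_{k-2},e_k').$$
While the unit follows the regime, let its hazard in period $k$ be $U\lambda(s,\overline W_k)$, with $\lambda$ integrable in $s$. Assumption 2 holds because future covariate errors are independent of the past. Given $U$, the covariates and survival to $k-1$, the decisions $\overline A_k$ are independent of $T^*$. This gives Assumption 3, with $\Lambda_k$ the integral of $\lambda$ from $k-1$. As in the simulation model of Illenberger et al., $U$ does not enter the covariate equations. Here, however, it acts on the outcome nonadditively.

Define a function $\phi_k$ on $[S_k(k),1]$ by
$$\phi_k\{S_k(s)\}=F_k(s),\qquad k-1\le s\le k. \tag{1}$$
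Also define a distribution on covariate paths by
$$q(d\bar w)=P(\overline W_1\in d\bar w_1)\prod_{k=2}^{\tau}P(W_k\in dw_k\mid R_k,\overline W_{k-1}=\bar w_{k-1}).$$

**Theorem 1.** *Under Assumptions 1–4, for $q$-almost every path, each $\phi_k$ is well defined and has a unique real-analytic continuation down to the point $Z_k$ in the recursion*
$$Z_\tau=S_\tau(\tau+1),\qquad Q_k=\phi_k(Z_k),\qquad Z_{k-1}=S_{k-1}(k-1)\,Q_k. \tag{2}$$
*Moreover, $\mu=\psi(P)$, where $\psi(P)=\int Q_1(\bar w)\,q(d\bar w)$.*

*Proof.* By Assumption 1, $R_k=\{T^*>k-1,D\ge k\}$. By Assumptions 1 and 2, $g_k$, $S_k$ and $F_k$ are unchanged if we replace $T$ by $T^*$ and condition on all of $\overline W^*$. Induction on $k$ gives
$$P(R_k\mid\overline W^*)=\prod_{j<k}g_jS_j(j)>0,$$
so these quantities are defined along almost every counterfactual path. For $k\ge2$, Assumption 2 makes $W_k^*$ independent of $R_k$ given $\overline W_{k-1}^*$. Hence $q$ is the distribution of $\overline W^*$.

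Fix a path. Since $S_k(k)<1$, we may rescale the frailty so that $\Lambda_k(k,\bar w)=1$. Put $r_k=\Lambda_k(\tau+1,\bar w)$, which exceeds 1 by Assumption 4. Let $L_k$ and $L_k^\dagger$ be the Laplace transforms of $G_k$ and $G_k^\dagger$, and let $M_k=g_kL_k+(1-g_k)L_k^\dagger$. Then
$$S_k=L_k\circ\Lambda_k,\qquad F_k=M_k\circ\Lambda_k\qquad\text{on }[k-1,k]. \tag{3}$$
The transform $L_k$ is not constant, so $L_k'<0$ on $(0,\infty)$. Therefore $M_k\circ L_k^{-1}$ is analytic on $(\inf L_k,1)$. It satisfies (1), and $S_k$ takes every value in the nondegenerate interval $[S_k(k),1]$. It is thus the unique continuation of $\phi_k$.

We now show by backward induction that
$$Z_k=L_k(r_k),\qquad Q_k=M_k(r_k). \tag{4}$$
The first identity holds at $k=\tau$, and at any $k$ it implies the second. By Assumption 3, the second says that $Q_k=P(T^*>\tau+1\mid R_k,\overline W^*)$. The set $R_k$ consists of the stayers in $R_{k-1}$ who survive past $k-1$. Hence
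$$S_{k-1}(k-1)Q_k=P(T^*>\tau+1\mid R_{k-1},D>k-1,\overline W^*)=L_{k-1}(r_{k-1}),$$
which completes the induction. Finally, $Q_1=P(T^*>\tau+1\mid\overline W^*)$, and integrating over $q$ gives $\mu$. ∎

Parallel trends converts the stayers' outcome into the population's outcome by a translation. Formula (2) uses the curve $\phi_k$ in its place, and its value always lies in $[0,1]$.

The model also gives pre-treatment comparisons a force that they ordinarily lack (cf. Rambachan and Roth, 2023). Suppose leavers and stayers have proportional hazards in the window. Then $L_k^\dagger=L_k^{\,c}$ on $[0,1]$ for some $c$, and hence on $[0,\infty)$. Their counterfactual hazards therefore remain proportional after the decision.

### 2.4 Estimators

Let $\mathcal M$ be the set of observed distributions generated under Assumptions 1–4. We keep the normalization $\Lambda_k(k,\bar w)=1$. A distribution can have many representations $(G_k,G_k^\dagger,\Lambda_k)$. We consider two submodels.

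- For $\rho>1$, $\mathcal H_\rho$ contains the distributions having a representation with $r_k\le\rho$ for all $k$ and almost all paths. This bounds the baseline hazard from the start of a window to the horizon, relative to the window itself. The frailty is unrestricted.
- For $K>0$, $\mathcal B_K$ contains those having a representation with $G_k$ and $G_k^\dagger$ supported on $[0,K/r_k]$, for all $k$ and almost all paths. This bounds each individual's cumulative hazard by $K$.

Until Section 2.6, the covariates take values in a known finite set. We allow event status to be recorded only at a set $\mathcal T_n\subset[0,\tau+1]$ of inspection times that contains the integers. Exact recording corresponds to $\mathcal T_n=[0,\tau+1]$.

Let $d_n(P,\tilde P)$ be the largest difference in probability over the events
$$\{R_k,\overline W_k=\bar w_k,D>k,T>s\},\qquad s\in\mathcal T_n\cap[k-1,k+1],$$
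$$\{R_k,\overline W_k=\bar w_k,D=k,T>s\},\qquad s\in\mathcal T_n\cap[k-1,k].$$
As $k$ and $\bar w_k$ vary, these form a finite number $J$ of nested families. Let $P_n$ be the empirical distribution. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound give
$$P\{d_n(P_n,P)>\epsilon\}\le2Je^{-2n\epsilon^2}. \tag{5}$$
For a model $\mathcal M'\subset\mathcal M$, let $C_n(\mathcal M')$ be the smallest closed interval containing
$$\Big\{\psi(\tilde P):\ \tilde P\in\mathcal M',\ d_n(P_n,\tilde P)\le\sqrt{\log(2J/\alpha)/(2n)}\Big\}.$$

A point estimate does not require knowing $\rho$. Among distributions within $d_n$-distance $\sqrt{\log n/n}$ of $P_n$, let $\hat\rho$ be the infimum of those $\rho$ for which one lies in $\mathcal H_\rho$. Choose such a distribution $\hat P$ in $\mathcal H_{\hat\rho+1/n}$ and put $\hat\psi=\psi(\hat P)$. If there is none, put $\hat\psi=0$.

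### 2.5 Asymptotic Results

Write
$$\beta(\rho)=\frac1\pi\arcsin\frac1\rho .$$
We use one condition on the inspection times.

**(C1)** For each $k$ and each history of positive probability, every point of $[S_k(k),1]$ is within $o(1/\log n)$ of the set $\{S_k(s):s\in\mathcal T_n\cap[k-1,k]\}$, uniformly in the point.

This always holds with exact recording. If the $S_k$ are Lipschitz, it holds with $m_n$ equally spaced inspections per period whenever $m_n/\log n\to\infty$.

**Theorem 2.** *Let the covariates be finitely valued. For every $n$ and every $P\in\mathcal M'$, the interval $C_n(\mathcal M')$ covers $\mu$ with probability at least $1-\alpha$. At each fixed $P$ satisfying (C1):*

*(a) If $P\in\mathcal H_\rho$, then $E_P|C_n(\mathcal H_\rho)|\le n^{-\beta(\rho)+o(1)}$ and $E_P|\hat\psi-\mu|\le n^{-\beta(\rho)+o(1)}$.*

*(b) If $P\in\mathcal B_K$, then $E_P|C_n(\mathcal B_K)|\le n^{-1/2+o(1)}$.*

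*The $o(1)$ terms may depend on $P$.*

The proof rests on the following lemma, proved in Appendix A. Let $\mathcal L$ denote the Laplace transforms of probability distributions on $[0,\infty)$.

**Lemma 1.** *Fix $L,M\in\mathcal L$ with $L$ nonconstant, and fix $r>1$. Put $\phi=M\circ L^{-1}$. Let $\epsilon_n\to0$, $L_n,M_n\in\mathcal L$ and $r_n\ge1$, with $|L_n(1)-L(1)|\le\epsilon_n$ and $L_n(r_n)\to L(r)$. Let $\mathcal Z_n$ be an $o\{1/\log(1/\epsilon_n)\}$-dense subset of $[L(1),1]$. Suppose that for each $z\in\mathcal Z_n$ there is $x\in[0,1]$ with*
$$|L_n(x)-z|\le\epsilon_n,\qquad|M_n(x)-\phi(z)|\le\epsilon_n. \tag{6}$$
*Then*
$$|M_n(r_n)-\phi\{L_n(r_n)\}|\le\epsilon_n^{\gamma-o(1)}$$
*in each of the following cases:*

*(a) $r_n\le\rho$, with $\gamma=2\beta(\rho)$;*

*(b) the distributions with transforms $L_n$ and $M_n$ are supported on $[0,K/r_n]$, with $\gamma=1$.*

The lemma does not assume that $L_n\to L$, and this can fail.

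*Proof of Theorem 2.* Coverage follows from (5). Let $\tilde P$, which depends on $n$, be any sequence in the relevant submodel with $d_n(\tilde P,P)\le2\sqrt{\log n/n}$. We mark its quantities with tildes.

Fix a path with $q(\bar w)>0$. At the inspection times, $S_k$, $F_k$ and the factors of $q(\bar w)$ are ratios of sums of the probabilities that define $d_n$. Their denominators are positive. They therefore differ from their counterparts under $\tilde P$ by at most $\epsilon_n=C\sqrt{\log n/n}$.

In particular, $|\tilde Z_\tau-Z_\tau|\le\epsilon_n$. Suppose that $|\tilde Z_k-Z_k|\le\epsilon_n^{\gamma-o(1)}$. Apply Lemma 1 with $(L_n,M_n,r_n)=(\tilde L_k,\tilde M_k,\tilde r_k)$. By (3), condition (6) holds with $z=S_k(s)$ and $x=\tilde\Lambda_k(s)$, and (C1) gives the required density. By (4),
$$|\tilde Q_k-Q_k|\le|\tilde Q_k-\phi_k(\tilde Z_k)|+|\phi_k(\tilde Z_k)-\phi_k(Z_k)|\le\epsilon_n^{\gamma-o(1)},$$
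since $\phi_k$ is Lipschitz near $Z_k$. By (2), the same bound holds for $|\tilde Z_{k-1}-Z_{k-1}|$. Thus the errors add across periods, and the exponent does not deteriorate.

Paths with $q(\bar w)=0$ have total $\tilde q$-probability $O(\epsilon_n)$. We conclude that $|\psi(\tilde P)-\psi(P)|\le n^{-\gamma/2+o(1)}$. Since the sequence was arbitrary, the bound holds for the supremum over such $\tilde P$.

By (5), $d_n(P_n,P)\le\sqrt{\log n/n}$ except with probability $2J/n^2$. This proves the length bounds. On the same event $\hat\rho\le\rho$, so $\hat P\in\mathcal H_{\rho+\delta}$ for any fixed $\delta>0$ and large $n$. Continuity of $\beta$ gives the bound for $\hat\psi$. ∎

With finitely valued covariates, every $P\in\mathcal M$ belongs to some $\mathcal H_\rho$. So $\hat\psi$ converges at a polynomial rate under Assumptions 1–4 and (C1) alone. The next theorem, proved in Appendix B, shows that the length exponents cannot be improved.

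**Theorem 3.** *Let the covariates be finitely valued and let $\alpha<1/2$. Let $C_n$ be any confidence interval with coverage at least $1-\alpha$ throughout a model $\mathcal M'$. Fix $P\in\mathcal M'$ with $P(D=1,T\le1)>0$. The following hold for large $n$, with positive constants depending only on $P$, $\alpha$ and $\mathcal M'$.*

*(a) If $\mathcal M'=\mathcal H_\rho$ and $P\in\mathcal H_{\rho_0}$ for some $\rho_0<\rho$, then*
$$E_P|C_n|\ge c\,(\log n)^{-2}\,n^{-\beta(\rho)}.$$

*(b) Let $\mathcal M'=\mathcal B_K$. Suppose $P$ has a representation in $\mathcal B_K$ in which, for some stratum containing leavers, $G_1^\dagger$ has a density bounded away from zero on an interval. Then*
$$E_P|C_n|\ge n^{-1/2}\exp(c\log n/\log\log n).$$

*(c) If $\mathcal M'=\mathcal M$, then $E_P|C_n|\ge c$.*

*(d) In the setting of (a), if event status is recorded at only $m$ times in $(0,1]$, then $E_P|C_n|\ge ce^{-Cm}$.*

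*Parts (a)–(c) hold even with exact recording.*

Part (a) applies even when the true distribution has no frailty and no confounding. Part (d) shows that a polynomial rate in $\mathcal H_\rho$ needs order $\log n$ baseline inspections, so (C1) is nearly necessary.

### 2.6 Sample-Split Estimator

We now allow arbitrary covariates. Let $p=\prod_{k<\tau}g_kS_k(k)$. Fix $\kappa>0$. Using an independent training sample, fit $[0,1]$-valued estimates $\hat S_k$, $\hat F_k$ and $\hat p\ge\kappa$ by any method.

Call an array of continuous curves $(S_k,F_k)_{k\le\tau}$ *admissible* if it satisfies (2)–(4) for some $L_k,M_k\in\mathcal L$, some normalized $\Lambda_k$ and some $r_k\le\rho$, and if $S_k(k)-Z_k\ge\kappa$ for all $k$. At each path, select an admissible array whose supremum distance from the fitted array is within $1/n$ of the infimum. Selecting from a countable dense set makes this choice measurable. Let $\hat Q_1$ be the result of (2) for that array, and define
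$$\hat\psi_{ss}=P_n\Big\{\frac{I(R_\tau)}{\hat p(\overline W)}\,\hat Q_1(\overline W)\Big\}.$$

**Theorem 4.** *Suppose $P\in\mathcal H_\rho$, and almost surely $p\ge\kappa$ and $S_k(k)-S_k(k+1)\ge\kappa$ for all $k$. Let*
$$e_n=\int\Big\{|\hat p-p|+\max_k\|\hat S_k-S_k\|_\infty+\max_k\|\hat F_k-F_k\|_\infty\Big\}\,dq,$$
*where the suprema are over time. There are $C<\infty$ and $\gamma_0\in(0,1]$, depending only on $(\rho,\kappa,\tau)$, such that, given the training sample,*
$$E|\hat\psi_{ss}-\mu|\le C\,(e_n+n^{-1/2})^{\gamma_0}.$$

The proof is in Appendix C. This bound is uniform in $P$, but we do not claim that $\gamma_0$ is sharp.

## 3 An example with crossing survival curves

Take $\tau=1$ and no covariates. Half of the population are stayers, with frailty 1. The other half are leavers, with frailty $1/2$ or $2$ with equal probability. Write $y=e^{-\Lambda(s)/2}$, without normalizing $\Lambda$, and let $y$ decrease from 1 to $0.8$ at time 1 and to $0.5$ at time 2. Survival under the regime is as follows.

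| | Formula | Time 1 | Time 2 |
|---|---|---|---|
| Stayers | $y^2$ | 0.6400 | 0.2500 |
| Leavers | $(y+y^4)/2$ | 0.6048 | 0.2813 |
| Population | average | 0.6224 | 0.2656 |

Leavers have the higher hazard exactly when $y^3>1/2$, which covers the whole baseline period. Parallel trends in any strictly monotone transformation of survival, or of the hazard, therefore places leavers below stayers at time 2. The true order is the reverse. If leaving has no effect, every such method reports a benefit from leaving. For instance, linear parallel trends gives $0.2324$ for $\mu$.

The baseline data trace the curve $\phi_1(z)=z/2+(\sqrt z+z^2)/4$ on $[0.64,1]$. Theorem 1 gives the correct value, $\phi_1(0.25)=0.2656$.

Here $r_1=\log0.5/\log0.8\approx3.1$, and no cumulative hazard exceeds $4\log2<3$. An analyst who assumes only $\mathcal H_4$ has optimal length exponent $\beta(4)\approx0.08$. One who assumes $\mathcal B_3$ attains exponent $1/2$ from the same data. Shorter extrapolations are cheaper: $\beta(2)=1/6$ and $\beta(\sqrt2)=1/4$.

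## 4 Discussion

A longitudinal DID design can remove a confounder that acts nonadditively, even when no parallel trends assumption holds and each unit has only one event. The price is extrapolation, and Theorems 2 and 3 give its exponent. The price is small when individual risks are bounded. It is large when frailties are unrestricted and the horizon is long.

The results depend on proportional hazards given the frailty, and on Assumption 2. Equation (1) is informative only because the treatment decision does not respond to events within its window. The rates in Theorem 2 hold at each fixed distribution. We have not determined the worst-case exponent over either model, or the best exponent with continuous covariates. Finally, the estimators are defined by nonconvex optimization over frailty distributions, and we have not studied their computation or their accuracy in small samples.

## References

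Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71, 1491–1517.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory* 23, 349–354.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Deaner, B. and Ku, H. (2024). Causal duration analysis with diff-in-diff. arXiv:2405.05220.

Dukes, O., Shahn, Z., Robins, J. and Rotnitzky, A. (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. *Review of Economic Studies* 49, 403–409.

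Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Review of Economic Studies* 60, 241–246.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 387–396.

Illenberger, N., Díaz, I. and Renson, A. (2024). Efficient estimation of longitudinal treatment effects using difference-in-differences and machine learning. arXiv:2406.16234.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90, 2555–2591.

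Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Renson, A., Hudgens, M. G., Keil, A. P., Zivich, P. N. and Aiello, A. E. (2023). Identifying and estimating effects of sustained interventions under parallel trends assumptions. *Biometrics* 79, 2998–3009.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies* 57, 167–181.

Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography* 16, 439–454.

Wooldridge, J. M. (2023). Simple approaches to nonlinear difference-in-differences with panel data. *Econometrics Journal* 26, C31–C66.

Wu, L. L. and Wen, F. (2022). Hazard versus linear probability difference-in-differences estimators for demographic processes. *Demography* 59, 1911–1928.

## Appendix A Proof of Lemma 1

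We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $f$ be holomorphic on a bounded open set $V$, with $|f|\le1$ on $V$ and $|f|\le\epsilon\le1$ on a compact segment $I\subset V$. Then
$$|f(x)|\le\epsilon^{\omega(x)},$$
where $\omega(x)$ is the probability that planar Brownian motion from $x$ hits $I$ before leaving $V$. The function $\omega$ is harmonic on $V\setminus I$.

It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

**Step 1: a limiting representation.** Let $\Omega$ be the open right half-plane in case (a), and $\mathbb C$ in case (b). In case (a), $|L_n|,|M_n|\le1$ on $\Omega$. In case (b), they are at most $e^{K|x|}$, and $r_n$ is bounded because $e^{-K/r_n}\le L_n(1)\to L(1)<1$. By Montel's theorem we may assume that
$$L_n\to L_\infty,\qquad M_n\to M_\infty\quad\text{locally uniformly on }\Omega,\qquad r_n\to r_\infty.$$
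Since $L_\infty(1)=L(1)>L(r)=L_\infty(r_\infty)$, we have $r_\infty>1$ and $L_\infty$ is nonconstant. On $(0,\infty)$ it is also analytic, convex, nonincreasing and at most 1. Hence $L_\infty'<0$ and $L_\infty<1$ there. For some $r_+>r_\infty$, it maps $(0,r_+)$ into $(\inf L,1)$, where $\phi$ is analytic.

**Step 2: smallness on the window.** Put $f_n=M_n-\phi\circ L_n$ and $N=\log(1/\epsilon_n)$. Fix $a\in(0,1)$. For large $n$, the $f_n$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[a/2,1]$.

Call the points $x$ in (6) *nodes*. At nodes in $[a/2,1]$ we have $|f_n|\le C\epsilon_n$, since $\phi$ is locally Lipschitz. By convexity, $|L_n'|\ge|L_n'(1)|\ge c>0$ on $(0,1]$. The density of $\mathcal Z_n$ then implies that the nodes are $\eta_n$-dense in $[0,1]$, for some positive $\eta_n=o(1/N)$.

Fix $\delta>0$ and put $m=\lceil\delta N\rceil$. For $x\in[a,1]$ and $j=1,\dots,m$, choose a node $y_j$ within $\eta_n$ of $x-3j\eta_n$. For large $n$ these lie in $[a/2,1]$, and
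$$|y_i-y_j|\ge|i-j|\eta_n,\qquad|x-y_j|\le4j\eta_n.$$
The absolute values at $x$ of the Lagrange basis polynomials therefore sum to at most $4^{m-1}\sum_j\binom mj\le8^m$. The interpolation remainder formula and Cauchy's estimates give
$$|f_n(x)|\le C8^m\epsilon_n+C(Cm\eta_n)^m.$$
Since $m\eta_n\to0$, the last term is eventually below $\epsilon_n$. As $\delta$ was arbitrary,
$$\sup_{[a,1]}|f_n|\le\epsilon_n^{1-o(1)}. \tag{7}$$
Passing to the limit and using analyticity, we obtain
$$M_\infty=\phi\circ L_\infty\quad\text{on }(0,r_+). \tag{8}$$

**Step 3: continuation of the discrepancy.** The function $\phi$ may branch close to the real axis, so the formula defining $f_n$ does not extend it far. We use (8) instead, which lets us compare $(L_n,M_n)$ with its own limit.

Let $\mathcal N$ be the zero set of $L_\infty'$ in $\Omega$. It is discrete and does not meet $(0,\infty)$. Let $V$ be an open set containing $[a,r_\infty]$, with compact closure in $\Omega\setminus\mathcal N$. By compactness there are $b,b'>0$ such that, for every $x\in\overline V$, the function $L_\infty$ is injective on the disc $|y-x|<b$ and its image contains the disc of radius $b'$ about $L_\infty(x)$.

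For large $n$, there is thus a unique $B_n(x)$ in the first disc with
$$L_\infty\{B_n(x)\}=L_n(x).$$
The map $B_n$ tends uniformly to the identity. It is holomorphic by the implicit function theorem, and it is real on the real axis by uniqueness. Hence
$$h_n=M_n-M_\infty\circ B_n$$
is holomorphic on $V$ and tends uniformly to zero. In particular, $|h_n|\le1$ eventually. By (8), $h_n=f_n$ on $[a,1]$ and at $r_n$, for large $n$.

**Step 4: the exponent.** Start Brownian motion at $r_\infty$. In case (b), it hits $(0,1]$ with probability 1. In case (a), the map $x\mapsto\sqrt{x^2-1}$ sends $\Omega\setminus(0,1]$ conformally onto $\Omega$, and sends the slit to the segment between $-i$ and $i$. The probability of hitting $(0,1]$ before leaving $\Omega$ is therefore
$$\frac2\pi\arctan\frac1{\sqrt{r_\infty^2-1}}=\frac2\pi\arcsin\frac1{r_\infty}\ge\gamma.$$

Almost surely the path avoids the countable set $\mathcal N$. On the hitting event, the path up to the hit is then a compact subset of $\Omega\setminus\mathcal N$. Given $\gamma'<\gamma$, monotone convergence lets us choose $a$ and $V$ so that the probability of hitting $[a,1]$ before leaving $V$ exceeds $\gamma'$. By continuity, this remains true from the starting point $r_n$ for large $n$. The two-constants theorem and (7) give
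$$|f_n(r_n)|=|h_n(r_n)|\le\epsilon_n^{\gamma'-o(1)}.$$
Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

## Appendix B Proof of Theorem 3

We use the two-point argument of Low (1997). If $\tilde P\in\mathcal M'$, then under $P$ the interval contains both $\psi(P)$ and $\psi(\tilde P)$ with probability at least $1-2\alpha-\mathrm{TV}(P^n,\tilde P^n)$. Thus
$$E_P|C_n|\ge\{1-2\alpha-\mathrm{TV}(P^n,\tilde P^n)\}\,|\psi(\tilde P)-\psi(P)|. \tag{9}$$

**Perturbations.** Choose a stratum $h$ with $P(\overline W_1=h,D=1,T\le1)>0$. In part (b), use the stratum in the hypothesis. Given a representation of $P$, let $r>1$ be the largest value of $r_1$ over paths of positive $q$-probability that begin with $h$.

Replace $G_1^\dagger(\cdot\mid h)$ by a probability distribution $G_1^\dagger+\nu$, and let $\Delta$ be the Laplace transform of $\nu$. This changes only the distribution of $T^*$ given $\overline W^*$ among first-period leavers in stratum $h$. Assumption 2 is preserved because $\Lambda_1$ does not depend on future covariates. Assumption 3 for $k\ge2$ and Assumption 4 do not involve the outcomes of these units. So the resulting $\tilde P$ is in $\mathcal M$, with the same $r_k$. If $\Delta\ge0$ on $(1,\infty)$, then
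$$\psi(\tilde P)-\psi(P)=\{1-g_1(h)\}\sum_{\bar w:\,\bar w_1=h}q(\bar w)\,\Delta\{r_1(\bar w)\}\ge c\,\Delta(r). \tag{10}$$

The observed outcome of these leavers is a fixed function of a variable with survival function $L_1^\dagger$, censored at 1. Its density on $(0,1]$ is at least $|(L_1^\dagger)'(1)|>0$, and $L_1^\dagger(1)>0$. Since $\Delta(0)=0$,
$$\chi^2(\tilde P,P)\le C\sup_{(0,1]}|\Delta'|^2. \tag{11}$$
The total variation in (9) is small whenever $n\chi^2(\tilde P,P)$ is small.

**A heavy-tailed representation of $P$.** For $\theta\in(0,1)$, let $V_\theta$ be positive stable, with $Ee^{-xV_\theta}=e^{-x^\theta}$. In stratum $h$, replace $\Lambda_1$ by $\Lambda_1^{1/\theta}$. For both stayers and leavers, replace the frailty $U$ by $U^{1/\theta}V_\theta$, with $V_\theta$ independent of $U$. This classical transformation (Hougaard, 1986; Ridder, 1990) leaves all survival curves unchanged, and turns $r$ into $r^{1/\theta}$.

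The density of $V_\theta$ is asymptotic to a positive multiple of $v^{-1-\theta}$, and the leavers' frailty is positive with positive probability. So, for some $u_0\ge1$, the new representation satisfies
$$G_1^\dagger(du\mid h)\ge c\,u^{-2}\,du\quad\text{on }[u_0,\infty). \tag{12}$$

**Part (a).** Start from a representation in $\mathcal H_{\rho_0}$ and take $\theta=\log r/\log\rho$. The new representation is in $\mathcal H_\rho$, has $r=\rho$, and satisfies (12). For $N\ge1$, define
$$H_N(x)=\frac{x^2}{(1+x)^4}\,e^{-N\pi/2}\cosh\{N\arccos(1/x)\}.$$
This is an elementary substitute for the eigenfunctions used by Brown and Grabovsky (2024), and has the same exponential growth. Because $\cosh$ is even, $w\mapsto\cosh(N\arccos w)$ is holomorphic off $(-\infty,-1]$. Thus $H_N$ is holomorphic off $[-1,0]$. We need three properties.

First, $H_N>0$ on $(1,\infty)$, and
$$H_N(\rho)\ge c\,e^{-N\arcsin(1/\rho)}.$$

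Second, on $(0,1]$ the last factor of $H_N$ equals $\cos(Nv)$, where $\cosh v=1/x$. Its derivative with respect to $1/x$ is $-N\sin(Nv)/\sinh v$, which has modulus at most $N^2$. Therefore
$$|H_N|+|H_N'|\le CN^2e^{-N\pi/2}\quad\text{on }(0,1].$$

Third, $H_N$ is the Laplace transform of a real function $p_N$ with
$$|p_N(u)|\le CN^2(1+u)^{-2}.$$
To see this, note that $\operatorname{Re}\arccos(1/x)\in[0,\pi/2]$ when $\operatorname{Re}x\ge0$. Hence $|H_N(x)|\le|x|^2/|1+x|^4$ there. By the Paley–Wiener theorem, the function
$$p_N(u)=\frac1{2\pi}\int H_N(iy)e^{iyu}\,dy$$
vanishes for $u<0$ and has Laplace transform $H_N$. It is real by conjugate symmetry. On the imaginary axis,
$$\arccos\{1/(iy)\}=\pi/2+i\operatorname{arsinh}(1/y).$$
The first two derivatives of $\operatorname{arsinh}(1/y)$ have moduli at most $1/|y|$ and $2/y^2$. It follows that
$$\Big|\frac{d^j}{dy^j}H_N(iy)\Big|\le\frac{CN^j|y|^{2-j}}{(1+y^2)^2},\qquad j=0,1,2.$$
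In particular, the function and its first derivative are continuous at $y=0$. Two integrations by parts give the bound on $p_N$.

Now take $\nu(du)=\delta N^{-2}p_N(u-u_0)\,du$, so that $\Delta(x)=\delta N^{-2}e^{-u_0x}H_N(x)$. The total mass of $\nu$ is $\Delta(0)=0$. By (12), $G_1^\dagger+\nu\ge0$ for a small $\delta>0$ that does not depend on $N$. Put $N=(\log n)/\pi$. Then (11) gives $n\chi^2\le C\delta^2$, and (10) gives a separation of at least $c\,\delta(\log n)^{-2}n^{-\beta(\rho)}$. Taking $\delta$ small in (9) proves (a).

**Part (b).** Use the given representation, whose density is bounded below on some $[u_0,u_0+\ell]$. Let $\xi$ be the density of a sum of $m+1$ independent uniform variables on $[0,\ell/(m+1)]$, and let $\hat\xi$ be its Laplace transform. For $j\le m$, the weak derivative $\xi^{(j)}$ is supported on $[0,\ell]$, has transform $x^j\hat\xi(x)$, and is bounded by $2^j\{(m+1)/\ell\}^{j+1}$.

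Let $\mathsf T_{m-1}$ be the Chebyshev polynomial of degree $m-1$, and set
$$\Delta(x)=m^{-3}n^{-1/2}\,x\,\mathsf T_{m-1}(2x-1)\,\hat\xi(x)\,e^{-u_0x},\qquad m=\Big\lfloor\frac{\log n}{3\log\log n}\Big\rfloor.$$
The absolute coefficients of $\mathsf T_{m-1}(2x-1)$ sum to $|\mathsf T_{m-1}(-3)|\le6^m$. So $\nu$ has mass zero, is supported on $[u_0,u_0+\ell]$, and has density of modulus at most $n^{-1/2}(Cm)^{m+1}\to0$. Hence $\tilde P\in\mathcal B_K$ for large $n$.

On $[-1,1]$ we have $|\mathsf T_{m-1}|\le1$ and $|\mathsf T_{m-1}'|\le m^2$. So (11) gives $n\chi^2\le C/m^2\to0$. Finally, $\Delta>0$ on $(1,\infty)$, $\hat\xi(r)\ge e^{-\ell r}$, and $\mathsf T_{m-1}(2r-1)$ grows exponentially in $m$. Inequalities (9) and (10) prove (b).

**Part (c).** Let $L^\dagger$ and $r$ refer to an original representation. Pass to the heavy-tailed representation with parameter $\theta$. Put $b=r^{-1/(2\theta)}$, and move all of the leavers' frailty mass on $[0,b]$ to zero. Then $\Delta\ge0$. The affected units had probability at most $b$ of an event in the window, so $\mathrm{TV}(P^n,\tilde P^n)\le nb$.

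For any $y>0$, the mass on $[0,b]$ is at least $L^\dagger(y^\theta)-e^{-by}$. Taking $y=r^{2/(3\theta)}$ gives
$$\Delta(r^{1/\theta})\ge L^\dagger(r^{2/3})-L^\dagger(r)-\exp\{-r^{1/(6\theta)}\}.$$
Let $\theta\to0$ with $n$ fixed. Since $L^\dagger$ is strictly decreasing, (9) and (10) prove (c).

**Part (d).** Use the representation from part (a). Let $x_1,\dots,x_m\in[0,1]$ be the values of $\Lambda_1$ at the inspection times, and take
$$\Delta(x)=\delta\,6^{-m}e^{-u_0x}\,\frac{x\prod_{j=1}^m(x-x_j)}{(1+x)^{m+2}}.$$
In powers of $1+x$, the numerator has absolute coefficients summing to at most $3^{m+1}$. The function $(1+x)^{-l}$ is the transform of $u^{l-1}e^{-u}/(l-1)!$, which is at most $2^{l-1}e^{-u/2}$. So $\nu$ has mass zero and a density on $[u_0,\infty)$ of modulus at most $6\delta e^{-(u-u_0)/2}$. By (12), the perturbation is permitted for a small $\delta$ that does not depend on $m$.

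Since $\Delta(x_j)=0$ for every $j$, the recorded data have the same distribution under $P$ and $\tilde P$. Also, $\Delta>0$ on $(1,\infty)$ and
$$\Delta(\rho)\ge c\,\Big\{\frac{\rho-1}{6(\rho+1)}\Big\}^m.$$
Inequalities (9) and (10) prove (d). ∎

## Appendix C Proof of Theorem 4

All constants depend only on $(\rho,\kappa,\tau)$. The true array is admissible because $Z_k\le S_k(k+1)$. We first show that any two admissible arrays at supremum distance $e$ satisfy
$$|Q_1-\tilde Q_1|\le Ce^{\gamma_0}. \tag{13}$$

The family $\{L\in\mathcal L:L(1)-L(\rho)\ge\kappa\}$ is bounded by 1 on the right half-plane. As in Step 1 of Appendix A, each of its locally uniform limits has a negative derivative on $(0,\infty)$. By compactness, $|L'|$ is bounded below on $[1/2,\rho]$, uniformly over the family. The inverse function theorem then gives a common $b>0$ such that $L^{-1}$ extends holomorphically to the complex $b$-neighborhood of $[L(\rho),L(1/2)]$, with values in the right half-plane. The local inverses fit together because they agree on the real axis. Thus each $\phi_k$ is holomorphic and bounded by 1 on such a neighborhood. By convexity, $L_k(1/2)\ge S_k(k)+\kappa/(2\rho)$.

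Suppose that $e$ and $|Z_k-\tilde Z_k|$ are at most $b/4$. Then $\phi_k-\tilde\phi_k$ is holomorphic and bounded by 2 on the $b/2$-neighborhood of $[Z_k,\ S_k(k)+\kappa/(2\rho)]$. By (1) and Cauchy's estimate for $\tilde\phi_k'$, its modulus is at most $Ce$ on $[S_k(k),\ S_k(k)+\kappa/(2\rho)]$.

The neighborhood has fixed width and bounded length, and this last segment has fixed length. So Brownian motion from $Z_k$ hits the segment before exiting with probability at least some $\gamma_0>0$. The two-constants theorem and Cauchy's estimate give
$$|Q_k-\tilde Q_k|\le Ce^{\gamma_0}+C|Z_k-\tilde Z_k|.$$
After enlarging $C$, this also holds when $e$ or $|Z_k-\tilde Z_k|$ exceeds $b/4$. Backward induction in (2) proves (13).

At each path, the distance from the selected array to the true array is at most twice the fitting error plus $1/n$. By (13) and Jensen's inequality,
$$\int|\hat Q_1-Q_1|\,dq\le C(e_n+1/n)^{\gamma_0}.$$
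The proof of Theorem 1 showed that $p=P(R_\tau\mid\overline W^*)$. Given the training sample, $\hat\psi_{ss}$ therefore has mean $\int(p/\hat p)\,\hat Q_1\,dq$. This differs from $\mu$ by at most $e_n/\kappa+\int|\hat Q_1-Q_1|\,dq$. The standard deviation of $\hat\psi_{ss}$ is at most $1/(\kappa\sqrt n)$. Since $e_n\le3$ and $\gamma_0\le1$, adding these bounds proves the theorem. ∎
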